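# How Much Do Features Help in Tracking Significant Preference Shifts?

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stationary dueling bandits with $K$ arms, dynamic regret $\tilde O(\sqrt{K\tilde LT})$ is attainable under SST∩STI, where $\tilde L$ counts only the *significant* shifts (Suk and Agarwal, 2023). We ask what replaces $K$ when arms have $d$-dimensional features and preferences follow a Bradley–Terry or Thurstone model with a changing parameter. For features and parameters in the unit ball, the answer is *quasi-polynomial* in $d$.

First, every algorithm can be forced to suffer regret $d^{\Omega(\log d/\log\log d)}\sqrt{T}$, even if the best arm never changes. Second, an algorithm that does not know $\tilde L$ attains regret $d^{O(\log d)}\sqrt{(\tilde L+1)T}$, up to factors of $\log T$, on every arm set. For the Thurstone model its exponent improves to $O(\log d/\log\log d)$, which matches the lower bound.

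## 1 Introduction

A dueling bandit learner proposes two arms per round and sees a noisy verdict on which is better. The model is used to tune rankers, recommenders and language models from human comparisons. In these applications tastes drift, and successive comparisons often come from different people.

Most such changes are harmless. Following Suk and Kpotufe (2022), a shift is called *significant* only when no arm remains safe to play. Suk and Agarwal (2023) showed that regret $\tilde O(\sqrt{K\tilde LT})$ is attainable without knowing the number $\tilde L$ of significant shifts. They assume strong stochastic transitivity and the stochastic triangle inequality (SST∩STI), and show that neither condition suffices alone.

That guarantee requires trying every arm, which is impossible when arms are parameter settings or texts. The usual remedy is to model utility as linear in $d$ features. Such models satisfy SST∩STI, and with stationary preferences they allow regret $\mathrm{poly}(d)\sqrt T$ (Saha, 2021; Bengs et al., 2022). But the known non-stationary guarantees for generalized linear models charge for every movement of the parameter, harmless or not.

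**Question.** *Can the factor $K$ in $\sqrt{K\tilde LT}$ be replaced by a function of the dimension alone, and how small can this function be?*

### 1.1 Our Contributions

The natural guess is a polynomial. Our first result refutes it.

**Theorem 1 (Informal).** *In the Bradley–Terry and Thurstone models, there is an arm set on which every algorithm has worst-case regret $d^{\Omega(\log d/\log\log d)}\sqrt{(\tilde L+1)T}$. This includes the case of a fixed, unique winner.*

The proof builds a population of linear users who all prefer the same arm. In aggregate, every duel between two other arms is almost exactly a fair coin flip, so the unanimous winner can only be found by trying it.

One might then expect the exponential cost of a covering argument. Our second result shows that the cost is far smaller.

**Theorem 2 (Informal).** *For features and parameters in the unit ball, an algorithm that does not know $\tilde L$ has regret $d^{O(\log d)}\sqrt{(\tilde L+1)T}\log^5T$ on every arm set.*

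The table gives the quantity that replaces $K$. Here $B$ is a constant bound on the parameter norm.

| Model | Lower bound | Upper bound |
|---|---|---|
| Thurstone, any $B$ | $d^{\Omega(\log d/\log\log d)}$ | $d^{O(\log d/\log\log d)}$ |
| Bradley–Terry, $B<\pi$ | $d^{\Omega(\log d/\log\log d)}$ | $d^{O(\log d)}$ |

**Key Challenge and Novelty in the Upper Bound.** An average of Bradley–Terry models need not be a Bradley–Terry model, so there is no single parameter to estimate. Approximating the link by a polynomial to accuracy $T^{-1/2}$ takes degree of order $\log T$, and hence $\binom{d+\Theta(\log T)}{d}$ features. We show that degree $O(\log d)$ suffices *for every horizon*. The resulting estimates are biased, but we make the cost of the bias a small fraction of the learner's own regret. The existence of a safe arm then lets us absorb it.

### 1.2 Related Work

**Non-stationary dueling bandits.** Saha and Gupta (2022) gave optimal rates when the amount of change is known. Adaptive algorithms are due to Kleine Buening and Saha (2023) and Suk and Agarwal (2023, 2024). All these bounds are polynomial in $K$. Hiding an arm in a mixture of preference matrices is the idea behind the impossibility theorem of Suk and Agarwal (2023). Their matrices violate SST or STI and have different winners. Ours satisfy both conditions and share one winner.

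**Non-stationary linear and multi-armed bandits.** For generalized linear bandits, Russac et al. (2020), Faury et al. (2021) and Wei and Luo (2021) bound regret by the number or total size of all parameter changes. Rumi et al. (2026) obtain adaptive switching regret for unconstrained linear bandits, and Zhang (2026) does so for $K$ arms. Our meta-algorithm combines the random replays of Suk and Kpotufe (2022) with Zhang's idea of doubling a master learner's rate when dyadic subroutines outperform it.

**Misspecification.** Extrapolation can amplify a uniform approximation error by the square root of the dimension (Lattimore et al., 2020). Liu et al. (2023, 2024) study stationary linear bandits whose error is proportional to the gap. Their tolerance decreases polynomially in the number of features, which is too strict for our polynomial features. The tensor expansion of a sigmoid that we use goes back to Shalev-Shwartz et al. (2011).

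**Heterogeneous preferences.** Ge et al. (2024) show that no linear ranking rule based on pairwise majorities is Pareto optimal. Aiyer and Shao (2026) study how many repeated comparisons per context are needed to rank by average utility.

## 2 Problem Formulation

The learner knows a horizon $T\ge2$ and features $x_1,\dots,x_K\in\mathbb R^d$, with $d\ge3$ and $\|x_a\|_2\le1$. An oblivious adversary fixes $\theta_1,\dots,\theta_T$ with $\|\theta_t\|_2\le B$. At round $t$ the learner plays $(i_t,j_t)$ and observes $O_t(i_t,j_t)\sim\mathrm{Ber}(\frac12+\delta_t(i_t,j_t))$, where
$$\delta_t(a,b):=\phi(\langle\theta_t,x_a-x_b\rangle).$$

**Conditions on the Link.** The *Bradley–Terry* link is $\phi(z)=\frac12\tanh(z/2)$. The *Thurstone* link is $\phi=\Phi-\frac12$, with $\Phi$ the standard normal distribution function. Both are odd, increasing, and concave on $[0,\infty)$, so SST∩STI holds at every round. The link and $B$ are known. Constants $c,C$ and those in $O(\cdot)$ depend only on them.

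**Regret Notion.** The winner $a_t^*$ maximizes $\langle\theta_t,x_a\rangle$, and
$$\mathrm{DR}(T):=\sum_{t=1}^T\frac{\delta_t(a_t^*,i_t)+\delta_t(a_t^*,j_t)}2 .$$
The *gap* $g_t(a):=\langle\theta_t,x_{a_t^*}-x_a\rangle\in[0,2B]$ is affine in $x_a$. Let $\kappa:=\min_{|z|\le2B}\phi'(z)>0$. Since $\phi'\le1$, the mean value theorem gives
$$\kappa g_t(b)-g_t(a)\le\delta_t(a,b)\le g_t(b)-\kappa g_t(a).\tag{1}$$

**Measure of Non-Stationarity.** We use the definition of Suk and Agarwal (2023), with $d$ in place of $K$.

**Definition 1 (Significant Shifts).** Arm $a$ has *significant regret* on an interval $I$ of rounds if $\sum_{t\in I}\delta_t(a_t^*,a)\ge\sqrt{d|I|}$. Let $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ such that every arm has significant regret on some subinterval of $[\tau_i,t]$. The intervals $[\tau_i,\tau_{i+1})$ are *phases*, and $\tilde L$ is the number of shifts up to round $T$.

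Each phase has a *safe arm*, which has significant regret on none of its subintervals. If the winner changes $S$ times, then $\tilde L\le S$.

## 3 Hardness of Significant Shifts with Linear Utilities

**Theorem 3.** *Fix either link and any $B>0$. For all large $d$ there is a set of $K$ arms, with $d^{c\log d/\log\log d}\le K\le d^{\log d}$, for which the following holds. For every $S\ge0$, every $T\ge(S+1)K^2$ and every algorithm, some environment has a unique winner that changes at most $S$ times, and*
$$\mathbb E[\mathrm{DR}(T)]\ge c\sqrt{K(S+1)T}.$$

The theorem follows by a change of measure from the next construction.

**Proposition 4 (Hidden Unanimous Winner).** *Let $\phi(z)=\sum_{i\text{ odd}}c_iz^i$ for $|z|<1$, with $|c_i|\le1$. Let $m$ be a large integer and $3\le N\le m/20$. Suppose $|c_i|\ge m^{-m/2}$ for all odd $i\le N$, and put $\lambda:=m^{-2m}$.*

*Then there are $K=\lambda^{-N}$ distinct unit vectors with nonnegative entries, in dimension at most $m^{100m}$, such that each arm $a^*$ has a distribution $\mu_{a^*}$ on $\{\|\theta\|_2\le B\}$ with these properties:*

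1. *Almost surely, $\langle\theta,x_{a^*}\rangle=\lambda$ and $|\langle\theta,x_a\rangle|\le\lambda/2$ for all $a\ne a^*$.*
2. *For all $a,b\ne a^*$, we have $|\mathbb E\,\phi(\langle\theta,x_a-x_b\rangle)|\le2\lambda^N$.*

*Proof (sketch; details in Appendix A).* Arms are sets with small pairwise intersections. A user picks a random element of $a^*$. She scores an arm by one of two polynomials in its overlap with $a^*$, according to whether the arm contains her element. A small term in one polynomial lifts the winner to the top, and this term leaks information. The remaining terms vanish at the winner and are tiny on the other arms, although their coefficients are much larger than $\lambda$. The link multiplies these terms together. By duality, the products can be made to cancel the leak up to order $N$. ∎

**Remark 1.** Fixing $N$ and letting $m\to\infty$ rules out regret $\mathrm{poly}(d)\sqrt T$ for every link with $0<|c_i|\le1$ for all odd $i$ that satisfies (1).

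## 4 Dynamic Regret Upper Bounds

**Theorem 5.** *Consider the Bradley–Terry link with $B<\pi$, or the Thurstone link with any $B$. On every arm set, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{DR}(T)]\le C\log^5(T)\sqrt{dD(\tilde L+1)T},$$
*where $D=d^{O(\log d)}$ for Bradley–Terry and $D=d^{O(\log d/\log\log d)}$ for Thurstone.*

The bound does not depend on $K$, or on the number or size of insignificant changes. Together with Theorem 3, it gives the minimax rate.

**Corollary 6.** *In the setting of Theorem 5, let $d$ be large and $T\ge(S+1)d^{2\log d}$. Up to a factor $\log^5T$, the minimax regret under at most $S$ significant shifts, on the worst arm set, is $F\sqrt{(S+1)T}$. Here $F=d^{\Theta(\log d/\log\log d)}$ for Thurstone and $F=\exp((\log d)^{2-o(1)})$ for Bradley–Terry.*

**Remark 2.** If the link is a polynomial of degree $k$ with $\kappa\le\phi'\le1$ on $[-2B,2B]$, the regression below is exact at degree $k$. The same proof then gives $D=\binom{d+k}{k}$. For a linear link, the regret is $\tilde O(d\sqrt{(\tilde L+1)T})$.

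## 5 Algorithm

We may assume $B\ge1$. We play only a maximal $1/T$-separated subset of the arms, so from now on $K\le(3T)^d$. Gaps are still measured from the true winner. Replacing a safe arm by its nearest retained neighbor adds at most $B/T$ to its gap. By (1), each phase therefore has a retained arm $a^\sharp$ with
$$\sum_{t\in I}g_t(a^\sharp)\le C\sqrt{d|I|}\quad\text{for every interval }I\text{ in the phase}.\tag{2}$$

### 5.1 Difficulty of Extrapolating Between Arms

Suppose we regress preferences on the $D=\binom{d+k}k$ monomials of degree at most $k$. The Taylor error decays geometrically in $k$, but regression can amplify it by $\sqrt D$. At low degrees, the amplification grows faster than the error decays. We get around this with two complementary bounds.

- The high-order terms are linear functionals of the unit-ball tensors $x_a^{\otimes i}$, and projection contracts tensor-valued functions. Hence *most* arms see no amplification, simultaneously for all $\theta$. This suffices when the gaps exceed about $d^{-1/2}$.
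- When all gaps are smaller, each further Taylor term gains a factor $d^{-1/2}$, which pays for the amplification.

Arms that are not predicted well are set aside and treated recursively.

### 5.2 Polynomial Estimation on Exponential-Weight Layers (PEEL)

**Degree.** Choose $r>B$ and $M$ such that $\phi$ is holomorphic and $|\phi|\le M$ on the strip $|\mathrm{Im}\,z|\le r$. Put $m:=8(d+1)$, $w:=\lceil\log_2 4m\rceil$ and $\alpha:=1/(4w)$. Let $k\ge1$ be the least integer with
$$\epsilon:=\frac{M(B/r)^k}{1-B/r}\le\frac{\kappa\alpha}{32m\sqrt{d+1}},\tag{3}$$
and let $D:=\binom{d+k}k\le(d+1)^k$.

For Bradley–Terry, take $r=(B+\pi)/2$. Then $M=O(1)$ and $k=O(\log d)$. For Thurstone, take $r=2B+\sqrt{\log d}$ and $M=\frac12+re^{r^2/2}=d^{O(1)}$. Then $k=O(\log d/\log\log d)$.

**Layers.** Given a positive distribution $p$ on arms, let $R_1=[K]$. While $R_j\neq\emptyset$, do the following.

1. Say that $a_1,\dots,a_m$ *cover* $a$ if $(x_a,1)$ is a linear combination of the $(x_{a_i},1)$ with coefficients in $[-1,1]$. Let $A_j$ consist of the arms of $R_j$ that are covered, with probability at least $1/2$, by $m$ independent draws from $p(\cdot\mid R_j)$.
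2. Let $\Pi_j$ be the orthogonal projection in $L^2(p(\cdot\mid A_j))$ onto polynomials in $x_a$ of degree at most $k$. Let $\Gamma_j$ be its kernel, so that $\Pi_jf(a)=\mathbb E_{a'\sim p(\cdot\mid A_j)}[\Gamma_j(a,a')f(a')]$.
3. Let $\mathrm{err}_j(a)$ be the supremum of $|f(a)-\Pi_jf(a)|$ over all $f(a)=\phi(\langle\theta,x_a\rangle-z)$ with $\|\theta\|_2\le B$ and $z\in\mathbb R$.
4. The $j$-th *layer* is $E_j:=\{a\in A_j:\Gamma_j(a,a)\le8D,\ \mathrm{err}_j(a)\le8\epsilon\}$. Set $R_{j+1}:=R_j\setminus E_j$.

Finally, put $W_j:=R_j\setminus R_{j+w}$ and $V_j:=9D/p(R_j)$. Each arm lies in at most $w$ of the sets $W_j$.

> **Algorithm 1: PEEL$(h)$.** Let $\eta=\sqrt{d/(Dh)}$ and start with $p$ uniform. On each call, with opponent $b$:
>
> 1. Draw $a_t\sim p$ independently of $b$, and observe $Y=O_t(a_t,b)-\frac12$.
> 2. Form the layers of $p$. For $a\in E_j$, set
> $$\hat f(a)=Y\left(\frac{\Gamma_j(a,a_t)\mathbf 1\{a_t\in A_j\}}{p(A_j)}-\alpha\,\frac{\mathbf 1\{a_t\in W_j\}}{p(W_j)}\right).$$
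> 3. For $a\in E_j$, set $y(a)=\min\{\hat f(a),1/\eta\}+\eta V_j$ if $\eta V_j\le1$, and $y(a)=1$ otherwise.
> 4. Update $p(a)\leftarrow\left(1-\frac1T\right)\frac{p(a)e^{\eta y(a)}}{\langle p,e^{\eta y}\rangle}+\frac1{KT}$.

The update is fixed share (Herbster and Warmuth, 1998), and $\eta V_j$ is a variance bonus as in EXP3.P (Auer et al., 2002). The term with $\alpha$ compensates for bias. An arm estimated from poor arms may have a large bias, and it receives a bonus proportional to how poor those arms are.

### 5.3 Non-Stationary Algorithm (METAPEEL)

Let $H$ be the power of $4$ in $[T,4T)$. There are $J:=2+\log_2H$ *threads*: one for the master, and one for each $n\in\{1,2,4,\dots,H\}$. Put
$$\Lambda_n:=C_0\log(T)\sqrt{dDn},$$
where $C_0$ is a sufficiently large constant.

> **Algorithm 2: METAPEEL.** For episodes $e=0,1,\dots$, let $h=H/4^e$ and start a *master* copy of PEEL$(h)$.
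>
> For each dyadic $n\le h$, cut time from the start of the episode into *blocks* of length $n$. Mark each block independently with probability $\sqrt{n/h}$. A marked block receives a *replay*, which is a fresh copy of PEEL$(n)$ with score $Z=0$.
>
> At each round, draw a candidate $\hat a_t$ from the master's distribution, and then draw a thread uniformly.
>
> - On the master thread, play $\hat a_t$ against an independent draw from the same distribution. Update the master, with $\hat a_t$ as its own draw.
> - On thread $n$, if the current block of length $n$ has a running replay, call it with opponent $\hat a_t$ and add $Y$ to its score. Stop the replay once $|Z|\ge10\Lambda_n$. It *succeeds* if then $Z>0$.
> - Otherwise, play $(\hat a_t,\hat a_t)$.
>
> End the episode when $12J^2H/h$ replays have succeeded.

## 6 Regret Analysis

The three statements below are proved in Appendix B. We write $g(W)$ for the mean of a function $g$ under $p(\cdot\mid W)$.

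**Bounding the Bias by the Gaps.** This is the main step.

**Lemma 7.** *For every $j$, we have $p(E_j)\ge p(R_j)/2$. Moreover, for every round $t$, opponent $b$ and arm $a\in E_j$, the function $f=\delta_t(\cdot,b)$ satisfies*
$$|f(a)-\Pi_jf(a)|\le\alpha\kappa\,g_t(W_j).$$

**Bounding Regret of the Base Algorithm.** Summed over layers, this bias costs at most half of the learner's own loss.

**Proposition 8.** *Let $1\le h\le H$. Run PEEL$(h)$ on a fixed subset of an interval $I$ that meets $s$ phases. The opponents may depend on the past. Then*
$$\mathbb E\sum_t g_t(a_t)\le\Lambda_h\,(s+|I|/h).$$

**Bounding Regret of an Episode.** Replays end an episode before a slow master has lost much, and they are unlikely to end it once the master is fast enough.

**Lemma 9.** *Conditionally on the history at the start of an episode with parameter $h$:*

*(a) its expected regret is at most $C\big(J^4\Lambda_hH/h+J^2\sqrt{\tilde L}\,\Lambda_H\big)$;*

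*(b) if $H/h\ge\tilde L+1$, another episode follows with probability at most $1/4$.*

*Proof of Theorem 5.* An episode with $h=1$ cannot end, so there are at most $J$ episodes. In episode $e$ we have $\Lambda_hH/h=2^e\Lambda_H$. Let $e_0$ be the least integer with $4^{e_0}\ge\tilde L+1$. By Lemma 9(b), episode $e_0+i$ starts with probability at most $4^{-i}$. The expected sum of $2^e$ over started episodes is thus at most $3\cdot2^{e_0}\le6\sqrt{\tilde L+1}$. Lemma 9(a) now bounds the total regret by $CJ^4\sqrt{\tilde L+1}\,\Lambda_H$. ∎

## 7 Conclusion

With linear utilities of bounded norm, significant shifts can be tracked adaptively at a cost independent of the number of arms. That cost is quasi-polynomial in the dimension, and it is incurred even when the winner never changes.

Three questions remain. For Bradley–Terry, our exponents differ by a factor $\log\log d$. The condition $B<\pi$ comes from the poles of the logistic function, and we do not know whether the rate changes beyond it. Finally, our algorithm keeps a weight for every arm, and we make no claim of computational efficiency.

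## Appendix A. Proof of Theorem 3

Sections A.1–A.3 prove Proposition 4. The notation of Section 5 is not used here. For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

### A.1 Arms and Users

Let $q:=m^2$, so that $\lambda=q^{-m}$. Pick a prime $n\in[q^2,2q^2]$. As in the designs of Nisan and Wigderson (1994), the arms are the graphs of $K=q^{mN}\le n^{q+1}$ distinct polynomials of degree at most $q$ over $\mathbb F_n$. Each arm is an $n$-element subset of $\mathbb F_n^2$, and two arms share at most $q$ points. Set
$$\psi_a:=\mathbf 1_a/\sqrt n,\qquad x_a:=(8m)^{-1/2}\big(\psi_a,\psi_a^{\otimes2},\dots,\psi_a^{\otimes8m}\big).$$
These are unit vectors in dimension at most $2n^{16m}\le m^{100m}$.

Fix $a^*$ and let $s(a):=|a\cap a^*|/n=\langle\psi_a,\psi_{a^*}\rangle$. Then $s(a)\le1/q$ for $a\ne a^*$.

Let $h_i(s):=s^i(1-s^{2m})$. For vectors $\beta,\gamma$ with entries in $[-q^{-2},q^{-2}]$, define
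$$U(s):=\lambda s^{2m}+\sum_{2m\le i<6m}\beta_ih_i(s),\qquad V(s):=\sum_{m\le i<3m}\gamma_is^i .$$
Note that $\|U\|\le9m/q^2$ and $\|V\|\le2m/q^2$.

A *user* is a triple $(\beta,\gamma,e)$ with $e\in a^*$. Her utility is
$$u(a):=\begin{cases}U(s(a)),&e\in a,\\ V(s(a)),&e\notin a.\end{cases}$$

For $1\le i<8m$, both $s(a)^i$ and $\mathbf 1\{e\in a\}s(a)^i$ are linear functionals of $x_a$ of norm at most $\sqrt{8mn}$. Hence $u(a)=\langle\theta,x_a\rangle$ with
$$\|\theta\|_2\le\sqrt{8mn}\,(\|U\|+2\|V\|)\le52/\sqrt m\le B .$$
We have $u(a^*)=U(1)=\lambda$. Both $U$ and $V$ are divisible by $s^m$ and have norm at most $1/4$, so $|u(a)|\le\lambda/2$ for $a\ne a^*$. Thus property 1 holds for every user.

### A.2 Reducing to a Function of Two Overlaps

Let $P(z):=\sum_{i\le N}c_iz^i$. For distinct $s,s'\in\{0,1/n,\dots,q/n\}$, define
$$r_{\beta,\gamma}(s,s'):=P\big(U(s)-V(s')\big)+\frac{s'}{s-s'}\,P\big(U(s)-U(s')\big).$$
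We regard $r_{\beta,\gamma}$ as a vector indexed by these pairs.

**Lemma 10.** *There is a distribution of $(\beta,\gamma)$ under which $\gamma$ and $-\gamma$ have the same law, and $\bar r:=\mathbb E\,r_{\beta,\gamma}$ satisfies $\|\bar r\|_\infty\le q\lambda^N/2$.*

Given the lemma, define $\mu_{a^*}$ by drawing $(\beta,\gamma)$ from this distribution and, independently, $e$ uniformly from $a^*$. Take $a,b\ne a^*$ with overlaps $s,s'$, and let $p:=|a\cap b\cap a^*|/n$.

The event $e\notin a\cup b$ contributes zero to $\mathbb E P(u(a)-u(b))$, because $P$ is odd and $\gamma$ is symmetric. The other three cases give
$$(s-p)\,\mathbb EP(U(s)-V(s'))-(s'-p)\,\mathbb EP(U(s')-V(s))+p\,\mathbb EP(U(s)-U(s')).$$
This is zero if $s=s'$. Otherwise, since $(s-p)s'-(s'-p)s=p(s-s')$, it equals
$$(s-p)\,\bar r(s,s')-(s'-p)\,\bar r(s',s),$$
which is at most $\lambda^N$ in absolute value.

As $|u(a)-u(b)|\le\lambda$, replacing $P$ by $\phi$ changes the expectation by at most $2\lambda^{N+1}\le\lambda^N$. This proves property 2.

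### A.3 Proof of Lemma 10

We argue by duality, as in moment-matching lower bounds (Cai and Low, 2011). Let $\zeta$ be the least sup norm in the convex hull of the vectors $\frac12(r_{\beta,\gamma}+r_{\beta',-\gamma})$. Every point of this compact set is the mean under a distribution with symmetric $\gamma$. So it suffices to prove $2\zeta\le q\lambda^N$.

By the minimax theorem, some $Q$ with $\|Q\|_1\le1$ has inner product at least $\zeta$ with every such vector. Let $r^0_{\beta,\gamma}$ be defined like $r_{\beta,\gamma}$, but with the term $\lambda s^{2m}$ removed from $U$. Put
$$f(\beta,\gamma):=\langle Q,r^0_{\beta,\gamma}\rangle,\qquad \omega:=\max_{\beta,\beta',\gamma}|f(\beta,\gamma)-f(\beta',\gamma)|,\qquad \Delta:=\max_{\beta,\gamma}|\langle Q,r_{\beta,\gamma}-r^0_{\beta,\gamma}\rangle| .$$
Since $f$ is odd, $f(\beta,\gamma)-f(-\beta',\gamma)+2\Delta\ge2\zeta$ for all $\beta,\beta',\gamma$. Minimizing the left side gives
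$$2\zeta\le2\Delta-\omega.\tag{4}$$

We now bound $\Delta$ in terms of $\Omega:=q^{3N+m/4}\omega+q\lambda^N$, using three facts.

**(F1) Derivatives.** Markov's inequality for polynomials states that $\max|F'|\le(N^2/b)\max|F|$ on $[-b,b]$ when $\deg F\le N$. Apply it repeatedly to $f(\beta,\gamma)-f(0,\gamma)$, with $N^2/b\le q^3$. Any partial derivative of $f$ of order at most $N$ that involves some $\beta_i$ is then at most $q^{3N}\omega$ in absolute value. Recall also that $|c_i|\ge q^{-m/4}$ for odd $i\le N$.

**(F2) Unrolling.** Let $\nu\le N$, and let $y_0,y_1,\dots$ be reals with $|y_i|\le\Omega'$ for $i\ge\nu$. Suppose that for each $i<\nu$ there is $k\le N$ with
$$\Big|\sum_{j=0}^k(-1)^j\binom kjy_{i+j}\Big|\le\Omega' .$$
Then $|y_0|\le q^{2N}\Omega'$. Indeed, downward induction gives $|y_i|\le2^{N+1}q^{\nu-i}\Omega'$ for $i<\nu$, because
$$|y_i|\le\Omega'+2^N\Omega'+2^{N+1}q^{\nu-i}\Omega'\sum_{j\ge1}(N/q)^j .$$

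**(F3) Division.** Call $s^is'^j$ *mixed* if either $i\ge4m$ and $j\ge m$, or $i,j\ge2m$. Let $X(s,s')$ be an antisymmetric polynomial of degree at most $q$ whose exponents are all at least $2m$. Then $s'X/(s-s')$ is a combination of mixed monomials, of norm at most $q\|X\|$. This follows from the identity
$$\frac{s'(s^is'^j-s^js'^i)}{s-s'}=\sum_{l=0}^{i-j-1}s^{j+l}s'^{\,i-l}\qquad(i>j).$$
All polynomials below have degree at most $8mN\le q$.

**Step 1: mixed monomials.** We claim that $|\langle Q,s^is'^j\rangle|\le q^{2N}\Omega$ for every mixed monomial. If $i+j\ge mN$, the monomial is at most $\lambda^N\le\Omega$ everywhere on the grid. Suppose instead that $i+j<mN$.

We can write $i$ as a sum of $k$ integers in $[2m,6m)$, all but one equal to $2m$. This works for $k=\lfloor i/2m\rfloor$, and also for $k=\lfloor i/2m\rfloor-1$ when $i\ge4m$. In the same way, $j$ is a sum of $k'$ integers in $[m,3m)$, with both parities of $k'$ available when $j\ge2m$. So we can arrange that $k,k'\ge1$ and that $k+k'\le N$ is odd.

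The second term of $r^0$ does not depend on $\gamma$. The corresponding partial derivative of $f$ at $0$ is therefore
$$\pm(k+k')!\,c_{k+k'}\,\big\langle Q,\ s^i(1-s^{2m})^ks'^j\big\rangle .$$
By (F1), this inner product is at most $\Omega$ in absolute value. Multiplying by $s^{2m}$ keeps a monomial mixed. Hence (F2), applied to $y_l=\langle Q,s^{i+2ml}s'^j\rangle$, proves the claim.

**Step 2: pure terms.** For a polynomial $F$, let
$$\mathcal DF(s,s'):=F(s)+s'\,\frac{F(s)-F(s')}{s-s'} .$$
We claim that $|\langle Q,\mathcal Ds^i\rangle|\le q^{5N}\Omega$ for all $i\ge2m$. If $i\ge mN$, then $|\mathcal Ds^i|\le(i+1)q^{-i}\le q\lambda^N\le\Omega$.

Otherwise, write $i=i_1+\dots+i_k$ as in Step 1, with $k$ odd. Let $F:=\prod_lh_{i_l}=s^i(1-s^{2m})^k$. Then
$$\prod_l\big(h_{i_l}(s)-h_{i_l}(s')\big)=F(s)-F(s')+X,$$
where $X$ is as in (F3) and $\|X\|\le4^N$. Differentiating $f$ in $\beta_{i_1},\dots,\beta_{i_k}$ at $0$ and using (F1) gives
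$$\Big|\Big\langle Q,\ \mathcal DF+\frac{s'X}{s-s'}\Big\rangle\Big|\le\Omega .$$
By (F3) and Step 1, $|\langle Q,\mathcal DF\rangle|\le(1+4^Nq^{2N+1})\Omega\le q^{3N}\Omega$. Now (F2) proves the claim.

**Step 3: the effect of the lift.** Let $\chi(y,z):=P(y-z)-P(y)+P(z)$. Every monomial of $\chi$ contains both variables and has degree at least $3$. We have
$$r_{\beta,\gamma}=\mathcal D(P\circ U)-P(V(s'))+\chi(U(s),V(s'))+\frac{s'}{s-s'}\,\chi(U(s),U(s')).$$
With or without the term $\lambda s^{2m}$ in $U$, the following hold:

- $P\circ U$ is divisible by $s^{2m}$.
- $\chi(U(s),V(s'))$ contains only mixed monomials.
- $\chi(U(s),U(s'))$ is as in (F3).

Since $\|U\|,\|V\|\le1/4$ and $|c_i|\le1$, removing that term changes each of these three polynomials by at most $12\lambda$ in norm. So $r_{\beta,\gamma}-r^0_{\beta,\gamma}$ is a combination of the functions in Steps 1 and 2, with absolute coefficients summing to at most $q^2\lambda$. Therefore
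$$\Delta\le q^{5N+2-m}\big(q^{3N+m/4}\omega+q\lambda^N\big)\le\tfrac12\big(\omega+q\lambda^N\big),$$
using $N\le m/20$. With (4), this gives $2\zeta\le q\lambda^N$. ∎

### A.4 From the Construction to Regret

For Bradley–Terry, $|c_i|=2\pi^{-i-1}\sum_{j\text{ odd}}j^{-i-1}$ for odd $i$. For Thurstone, $|c_{2j+1}|=(\sqrt{2\pi}\,2^jj!\,(2j+1))^{-1}$. In both cases $(10i)^{-i}\le|c_i|\le1$ for odd $i$.

Let $m$ be the largest integer with $m^{100m}\le d$, and let $N=\lfloor m/20\rfloor$. Proposition 4 applies, after padding the features with zeros. It gives $\log K=2mN\log m=\Theta(\log^2d/\log\log d)$.

Split time into $S+1$ segments of length $T':=\lfloor T/(S+1)\rfloor\ge K^2$. Leftover rounds continue the last segment, and we ignore their regret. Put
$$\rho:=\frac{\sqrt{K/T'}}{20\lambda}\le1 .$$
In each segment, draw $a$ uniformly and independently. In each of its rounds, independently, draw $\theta_t\sim\mu_a$ with probability $\rho$, and otherwise set $\theta_t=\rho\lambda^Nx_a$. Then $a$ is the unique winner throughout the segment.

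Averaged over $\theta_t$, a duel that involves $a$ has bias at most $3\rho\lambda$, and any other duel has bias at most $3\rho\lambda^N$.

Condition on the earlier segments. Let $\mathbb P_a$ be the law of the learner's actions and observations in this segment, and let $\mathbb P_0$ be their law when all outcomes are fair coins. Let $T_a$ count the rounds whose duel involves $a$, so that $\sum_aT_a\le2T'$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12),\mathrm{Ber}(\frac12+z))\le4z^2$ for $|z|\le\frac14$, and $\lambda^{2N}\le\lambda^2/K$. The chain rule gives
$$\frac1K\sum_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le36\rho^2\Big(\frac{2\lambda^2T'}K+\lambda^{2N}T'\Big)\le\frac{108}{400}.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_a\mathbb E_aT_a\le T'\big(2/K+\sqrt{0.135}\big)\le T'/2 .$$

Given $a$, the parameter $\theta_t$ is independent of the pair played at round $t$. So each duel avoiding $a$ has expected regret at least $\rho\kappa\lambda/2$. The segment thus costs at least $\kappa\sqrt{KT'}/80$ in expectation. Sum over segments, and fix a realization of $(\theta_t)$ whose regret is at least the average. ∎

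## Appendix B. Full Proof of Theorem 5

### B.1 Bounding the Bias: Proof of Lemma 7

**Mass of a layer.** We combine barycentric spanners (Awerbuch and Kleinberg, 2008) with a sampling argument in the style of Clarkson (1995). Among any $m+1$ vectors in $\mathbb R^{d+1}$, choose a maximum-volume basis of their span. By Cramer's rule, it represents each remaining vector with coefficients in $[-1,1]$.

By exchangeability, a draw from $p(\cdot\mid R_j)$ fails to be covered by $m$ further draws with probability at most $(d+1)/(m+1)\le1/8$. Markov's inequality gives $p(A_j)\ge\frac34p(R_j)$.

Now let $a\sim p(\cdot\mid A_j)$. Then $\mathbb E\,\Gamma_j(a,a)=\operatorname{rank}\Pi_j\le D$. By Cauchy's estimates, for real $z$,
$$\phi(\langle\theta,x_a\rangle-z)=\sum_{i\ge0}b_i(z)\,\langle\theta^{\otimes i},x_a^{\otimes i}\rangle,\qquad|b_i(z)|\le Mr^{-i}.$$
The operator $I-\Pi_j$ annihilates the terms with $i\le k$. Applying it to tensors entrywise, we obtain
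$$\mathrm{err}_j(a)\le M\sum_{i>k}(B/r)^i\,\big\|\big((I-\Pi_j)x^{\otimes i}\big)(a)\big\|_2 .$$
Since $I-\Pi_j$ is an orthogonal projection,
$$\mathbb E\big\|\big((I-\Pi_j)x^{\otimes i}\big)(a)\big\|_2^2\le\mathbb E\|x_a^{\otimes i}\|_2^2\le1 .$$
Hence $\mathbb E\,\mathrm{err}_j(a)\le\epsilon$. Two uses of Markov's inequality give $p(E_j)\ge\frac34p(A_j)\ge\frac12p(R_j)$. In particular, the layers partition the arms.

**Gaps on $A_j$.** Write $g=g_t$ and $\bar g:=\max_{a\in A_j}g(a)$. We have $p(R_{j+w})\le2^{-w}p(R_j)\le p(R_j)/(4m)$. So for $a\in A_j$, with probability at least $1/4$, the $m$ draws both cover $a$ and lie in $W_j$. On that event $g(a)\le\sum_ig(a_i)\mathbf 1\{a_i\in W_j\}$, because $g$ is affine and nonnegative. Taking expectations,
$$\bar g\le4m\,g(W_j).\tag{5}$$

**Bias.** Let $a\in E_j$. By (3) and (5), it suffices to show
$$|f(a)-\Pi_jf(a)|\le8\epsilon\sqrt{d+1}\;\bar g .$$
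If $\bar g\ge(d+1)^{-1/2}$, this follows from $\mathrm{err}_j(a)\le8\epsilon$.

Otherwise $\bar g/r\le1/2$. Expand $f=\phi(g(b)-g(\cdot))$ in powers of $g(\cdot)$. The terms up to order $k$ are fixed by $\Pi_j$, and the remainder is at most $2M(\bar g/r)^{k+1}$ on $A_j$. By Cauchy–Schwarz, $|\Pi_jF(a)|\le\sqrt{\Gamma_j(a,a)}\max_{A_j}|F|$ for any function $F$. Thus
$$|f(a)-\Pi_jf(a)|\le(1+\sqrt{8D})\,2M(\bar g/r)^{k+1}\le8M\big(\sqrt{d+1}\,\bar g\big)^kr^{-k}\,\bar g\le8\epsilon\bar g .\qquad∎$$

### B.2 Regret of PEEL: Proof of Proposition 8

Fix a call, and condition on the past and on the opponent $b$. Write
$$f=\delta_t(\cdot,b),\qquad f^*:=\phi(g_t(b))\in[0,\tfrac12],\qquad \ell(a):=f^*-f(a).$$
Then $\kappa g_t(a)\le\ell(a)\le\min\{g_t(a),1\}$. Put $f^\circ:=(1-\alpha)f^*$.

For $a\in E_j$, we have $\mathbb E\hat f(a)=\Pi_jf(a)-\alpha f(W_j)$. Lemma 7 therefore gives
$$f^\circ-\ell(a)\le\mathbb E\hat f(a)\le f^\circ-\ell(a)+2\alpha\,\ell(W_j).$$
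Both $A_j$ and $W_j$ contain $E_j$, so
$$\mathbb E\hat f(a)^2\le\frac12\Big(\frac{8D}{p(A_j)}+\frac1{p(W_j)}\Big)\le V_j .$$

Call layer $j$ *heavy* if $\eta V_j\le1$. Since $p(R_j)\le2^{1-j}$ and $\eta D\ge H^{-1/2}$, there are $O(\log T)$ heavy layers. On a heavy layer, the inequality $(z-1/\eta)_+\le\eta z^2$ gives
$$\mathbb E\hat f(a)\le\mathbb Ey(a)\le\mathbb E\hat f(a)+\eta V_j .$$
The other layers have total mass below $9\eta D$. On them, $f^\circ-\ell(a)\le y(a)\le f^\circ-\ell(a)+2$.

Each arm lies in at most $w$ sets $W_j$, so
$$2\alpha\sum_jp(E_j)\,\ell(W_j)\le2\alpha w\langle p,\ell\rangle=\tfrac12\langle p,\ell\rangle .$$
Combining these bounds with $p(E_j)V_j\le9D$, we get, for every arm $a$,
$$\mathbb E[y(a)-\langle p,y\rangle]\ge\tfrac12\langle p,\ell\rangle-\ell(a)-C\eta D\log T,\qquad\mathbb E\langle p,y^2\rangle\le CD\log T.\tag{6}$$

Let $p^+$ be the updated distribution. We have $\eta y\le2$, and $e^z\le1+z+2z^2$ for $z\le2$. Hence
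$$\eta\big(y(a)-\langle p,y\rangle\big)\le\log\frac{p^+(a)}{p(a)}+\frac2T+2\eta^2\langle p,y^2\rangle .$$

Let $I'$ be the intersection of $I$ with one phase. Sum this inequality over the calls in $I'$, with $a=a^\sharp$. The logarithms telescope to at most $\log(KT)\le Cd\log T$. With (6) and (2),
$$\frac\kappa2\,\mathbb E\sum g_t(a_t)\le C\sqrt{d|I'|}+\frac{Cd\log T}\eta+C\eta D|I'|\log T .$$
Substituting $\eta$ gives $\mathbb E\sum g_t(a_t)\le\Lambda_h(1+|I'|/h)$, provided $C_0$ is large. Sum over the $s$ phases. ∎

### B.3 Regret of an Episode: Proof of Lemma 9

Let the episode occupy the rounds $[t_0,\sigma]$. For the analysis, let it continue to round $T$ regardless of its successes. All sums are truncated at $T$.

Let $\mathcal G$ be generated by the threads, the candidates, and the master's duels in this continued run. Replays do not affect these variables, and different replays use different rounds. Given $\mathcal G$, the replays are therefore independent, and each runs on fixed rounds against fixed opponents.

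For an interval $I$, put $G_I:=\sum_{t\in I}g_t(\hat a_t)$. The thread is drawn independently of $\hat a_t$. So Proposition 8, applied to the master conditionally on the threads, gives
$$\mathbb E\,G_{[t_0,T]}\le J\Lambda_h(\tilde L+1+H/h).\tag{7}$$

For a block $I$ of length $n$, let $G_I'$ be the part of $G_I$ coming from thread $n$. Let $\mathcal E\in\mathcal G$ be the event that $|G_I'-G_I/J|\le\Lambda_n$ for all blocks. By Azuma's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-1/T$.

**Behavior of one replay.** Condition on $\mathcal G$ and on the marking of a block $I$ of length $n$. By Azuma's maximal inequality, with probability at least $1-T^{-2}$, the score stays within $\Lambda_n$ of $\sum\delta_t(a_t,\hat a_t)$ throughout the replay. Together with (1), this has three consequences.

(i) *Cost.* On this event, every initial part of the replay satisfies $\kappa\sum g_t(a_t)\le\sum g_t(\hat a_t)+12\Lambda_n$, since $Z\ge-10\Lambda_n-\frac12$.

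(ii) *False alarms.* The replay succeeds with probability at most $G_I/\Lambda_n+T^{-2}$. This is trivial if $G_I>\Lambda_n$. Otherwise $Z\le2\Lambda_n$ on the above event.

(iii) *Detection.* If $I$ lies in one phase and $G_I'\ge19\Lambda_n/\kappa$, the replay succeeds with probability at least $1/2$. To see this, imagine that it runs to the end of $I$. By Proposition 8 and Markov's inequality, its total gap is at most $8\Lambda_n$ with probability at least $3/4$. When both events hold, $Z\ge\kappa\sum g_t(\hat a_t)-9\Lambda_n$ at all times. Thus $Z$ never falls to $-10\Lambda_n$, and it reaches $10\Lambda_n$.

**Proof of (b).** Note that $\sqrt{n/h}=\Lambda_n/\Lambda_h$. By (ii) and (7), the expected number of successes is at most
$$J\,\mathbb E\,G_{[t_0,T]}/\Lambda_h+J\le3J^2H/h .$$
Markov's inequality gives the claim.

**Proof of (a).** For each $n$, the expected sum of $\Lambda_n$ over marked blocks is at most $(H/n)\sqrt{n/h}\,\Lambda_n=\Lambda_hH/h$. The master's opponent has the same conditional law as the candidate. By (i), the expected regret of the episode is thus at most
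$$C\big(\mathbb E\,G_{[t_0,\sigma]}+J\Lambda_hH/h\big).\tag{8}$$

Call a block $I$ of length $n$ *bad* if $G_I>20J\Lambda_n/\kappa$. Blocks of length one are never bad. Partition $[t_0,\sigma]$ into at most $H/h$ blocks of length $h$ and at most one block of each smaller length. Then halve bad blocks until none remains. Each final block is an initial block or half of a bad block, so
$$G_{[t_0,\sigma]}\le CJ\Big(\Lambda_hH/h+\sum_{\text{bad }I\subseteq[t_0,\sigma]}\Lambda_{|I|}\Big).\tag{9}$$

Fix a length $n$. At most $\min\{\tilde L,H/n\}\le\sqrt{\tilde LH/n}$ blocks meet more than one phase. They contribute at most $\sqrt{\tilde L}\,\Lambda_H$ to the sum in (9).

The remaining bad blocks of length $n$ form a $\mathcal G$-measurable list, ordered by time. On $\mathcal E$, each satisfies the hypothesis of (iii). So each independently yields a success with probability at least $\frac12\sqrt{n/h}$.

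The number of these blocks inside $[t_0,\sigma]$ is at most the number of trials needed for $12J^2H/h$ successes. Its conditional mean is therefore at most $24J^2(H/h)\sqrt{h/n}$. Their expected contribution to the sum in (9) is at most $24J^2\Lambda_hH/h$.

The failure of $\mathcal E$ adds at most $2B$ to $\mathbb E\,G_{[t_0,\sigma]}$. Summing over the at most $J$ lengths gives
$$\mathbb E\,G_{[t_0,\sigma]}\le C\big(J^4\Lambda_hH/h+J^2\sqrt{\tilde L}\,\Lambda_H\big).$$
Substituting this into (8) completes the proof. ∎
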